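# On sweep directions for approximate geometric 2-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite set $X\subset\mathbf R^d$ can be split into two clusters by sweeping a hyperplane in each of $N$ directions, chosen before $X$ is seen, and keeping the cut with the smallest sum of squared distances to the two centroids. For all $N\ge d\ge2$, we determine the best possible worst-case error of this method up to an absolute constant factor. For a $(1+\varepsilon)$-approximation in a fixed dimension, the $O(\varepsilon^{-(d-1)})$ directions of Varadarajan's algorithm are necessary. If $\varepsilon\to0$ and $\varepsilon^2d\to\infty$, the optimal number is only $d\exp((c+o(1))\varepsilon^{-2})$, where $c=0.0577\ldots$ is an explicit constant. If the error is measured against the cost of the unsplit set, the optimal numbers for small $\varepsilon$ are $\Theta(\varepsilon^{-(d-1)/2})$ for fixed $d$ and $d\exp(\Theta(\varepsilon^{-3/2}))$ for $d\ge\varepsilon^{-3/2}$.

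## 1 Introduction

For a finite set $S\subset\mathbf R^d$ with centroid $c(S)$, let $\mathrm{cost}(S)=\sum_{x\in S}\|x-c(S)\|^2$, and let $\mathrm{cost}(\emptyset)=0$. The cost of a partition is the sum of the costs of its parts. We write $\mathrm{opt}(X)$ for the least cost of a partition of $X$ into two parts.

The appendix of Matoušek's paper [10] describes a very simple approximation algorithm for $\mathrm{opt}(X)$, due to Varadarajan. It fixes $O(\varepsilon^{-(d-1)})$ directions, sorts $X$ along each of them, and tries all the resulting cuts. The best cut costs at most $(1+\varepsilon)\mathrm{opt}(X)$. The same directions serve all inputs, and the work is proportional to their number. We ask how far this number can be reduced.

A *direction* is a line through the origin. For a set $D$ of directions, a *$D$-cut* of $X$ is a partition of $X$ by a closed halfspace whose normal lies in a line of $D$. Let $\mathrm{opt}_D(X)$ be the least cost of a $D$-cut, and put
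$$\mathrm{rel}(D)=\sup_X\frac{\mathrm{opt}_D(X)-\mathrm{opt}(X)}{\mathrm{opt}(X)},\qquad 
\mathrm{add}(D)=\sup_X\frac{\mathrm{opt}_D(X)-\mathrm{opt}(X)}{\mathrm{cost}(X)},$$
where $X$ runs through the finite sets with at least three points. Let $\mathrm{rel}(N,d)$ and $\mathrm{add}(N,d)$ be the infima of these quantities over all sets of at most $N$ directions in $\mathbf R^d$. For $N<d$, some line is orthogonal to all of $D$, and $\mathrm{rel}(D)$ is infinite. For $N\ge d\ge2$, both errors are governed by the number
$$\sigma=\Big((d-1)\big((2N/d)^{2/(d-1)}-1\big)\Big)^{-1/2}.$$
Unless we say that $d$ is fixed, the constants in asymptotic notation are absolute.

**Theorem 1.1** *For all $N\ge d\ge2$ we have $\mathrm{rel}(N,d)=\Theta(\sigma)$. If $d\to\infty$ and $N/d\to\infty$, at arbitrary rates, then*
$$\mathrm{rel}(N,d)=(2\kappa+o(1))\,\sigma,\qquad \kappa=\max_{z>0}\,z\Pr[g\ge z]=0.1699\ldots,$$
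*where $g$ is a standard normal variable.*

For fixed $d$ we have $\sigma=\Theta(N^{-1/(d-1)})$, so Varadarajan's number of directions is optimal. The behavior in high dimensions is quite different. We always have $\sigma\le(2\ln(2N/d))^{-1/2}$, and the two sides are asymptotically equal if $\ln N=o(d)$. Thus $d\exp(O(\varepsilon^{-2}))$ directions suffice in every dimension, although for fixed $\varepsilon$ and large $d$ most vectors are almost orthogonal to all of them. If $\varepsilon\to0$ and $\varepsilon^2d\to\infty$, the least number of directions is
$$d\exp\big((2\kappa^2+o(1))\,\varepsilon^{-2}\big).$$

The quantity $\mathrm{add}(D)$ measures the loss in the fraction of variance explained by the clustering. It obeys a different law.

**Theorem 1.2** *For all $N\ge d\ge2$ we have $\mathrm{add}(N,d)=\Theta(\min(\sigma^{4/3},\,d\sigma^2))$.*

For small $\varepsilon$, the number of directions needed for $\mathrm{add}(D)\le\varepsilon$ is therefore $\Theta(\varepsilon^{-(d-1)/2})$ if $d$ is fixed, and $d\exp(\Theta(\varepsilon^{-3/2}))$ if $d\ge\varepsilon^{-3/2}$.

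In high dimensions, randomization removes the factor $d$ but does not improve the exponent.

**Theorem 1.3** *Let $0<\varepsilon\le1$. For every $d\ge2$ and every finite $X\subset\mathbf R^d$, a sweep in one uniformly random direction finds a cut of cost at most $(1+\varepsilon)\mathrm{opt}(X)$ with probability at least $\exp(-O(\varepsilon^{-2}))$.*

*If $\varepsilon\to0$ and $\varepsilon^2d\to\infty$, this probability is at least $\exp(-(2\kappa^2+o(1))\varepsilon^{-2})$. No distribution of the direction that is independent of $X$ achieves a smaller constant than $2\kappa^2$ for all $X$.*

Section 6 adds three short results. The coordinate axes are asymptotically the best set of $d$ directions. Normals with at most $m\le d/2$ nonzero coordinates have relative error $\Theta(m^{-1/2})$. Finally, the upper bound extends to $k$ clusters defined by pairwise tests.

**Facts about the cost.** For any point $c$ and any nonempty $S$,
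$$\mathrm{cost}(S)=\sum_{x\in S}\|x-c\|^2-\frac1{|S|}\Big\|\sum_{x\in S}(x-c)\Big\|^2. \tag{1}$$
The *gain* of a partition $\Pi=(S_1,S_2)$ of $X$ is
$$\mathrm{cost}(X)-\mathrm{cost}(\Pi)=\frac{|S_1||S_2|}{|X|}\,\|c(S_1)-c(S_2)\|^2. \tag{2}$$
Both formulas also hold for weighted points. Reassigning the points to nearest centroids never increases the cost. In an optimal partition of two or more distinct points, the centroids are distinct, and each point belongs to a nearest one.

**Previous work.** Besides Varadarajan's bound, the closest results concern the $d$ coordinate axes, under the name of explainable clustering. Dasgupta, Frost, Moshkovitz, and Rashtchian [3] proved that the axes give a 4-approximation, and that they give no ratio below 3 as $d\to\infty$. Esfandiari, Mirrokni, and Narayanan [5] obtained the ratio 3. Like them, we analyze a random cut separating the optimal centroids. We know of no earlier lower bound that applies to every set of directions.

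Weaker upper bounds for high dimensions follow from dimension reduction. The theorem of Makarychev, Makarychev, and Razenshteyn [9], followed by Varadarajan's algorithm, gives a random set of $\exp(O(\varepsilon^{-2}\log^2\frac1\varepsilon))$ directions that is likely to work for any one given $X$. Enumerating the seeds of the projection, as in [2], gives a universal set of size polynomial in $d$ for fixed $\varepsilon$. Random projections to a line were studied for Gaussian mixtures by Kushnir, Jalali, and Saniee [8].

Several of our tools are borrowed. Representing a vector by a well-correlated member of a random list goes back at least to Raz [11], and a trade-off of a similar shape appears in the inner product sketches of Alon and Klartag [1]. Completing a random covering by hand is Rogers' method [12]. Our use of Šidák's inequality follows Gluskin [7]. The exchange argument in Lemma 3.2 is a many-point version of the one behind Hartigan's heuristic; see [14].

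**Remarks and further work.** Our lower bounds need no complexity assumptions, but they concern only directions chosen independently of $X$. They are not running time bounds for arbitrary algorithms; indeed, algorithms that inspect $X$ achieve an exponent nearly linear in $1/\varepsilon$ [6].

Our sets of directions are obtained probabilistically, and an explicit construction of size linear in $d$ would be interesting. We do not determine the leading constant in Theorem 1.1 for fixed $d$, nor the one in Theorem 1.2. For three or more clusters we prove only an upper bound.

## 2 Preliminaries

Throughout the paper, $p=d-1$ and $L=\ln(2N/d)$.

**Random unit vectors.** Let $\zeta$ be $\sqrt p$ times the first coordinate of a uniformly random unit vector in $\mathbf R^p$. This variable is symmetric, $\mathbf E\zeta^2=1$, and its even moments do not exceed those of $g$. In particular, $\mathbf E\zeta^4\le3$ and $\mathbf E\,e^{\zeta^2/4}\le\sqrt2$. Put
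$$\kappa_p=\sup_{z>0}z\Pr[\zeta\ge z],\qquad q_p(z)=\inf_{b\in\mathbf R}\Pr[\,|\zeta-b|>z\,].$$
Markov's inequality and the Paley–Zygmund inequality give
$$\kappa_p\le\tfrac12,\qquad q_p(\tfrac12)\ge\tfrac12\Pr[\zeta^2>\tfrac14]\ge\tfrac3{32}. \tag{3}$$
As $p\to\infty$, the distribution function of $\zeta$ converges uniformly to that of $g$. Using Chebyshev's inequality for large $z$, we get
$$\kappa_p\to\kappa,\qquad z_0\,q_p(z_0)\to2\kappa, \tag{4}$$
where $z_0=0.75\ldots$ is the maximizer in the definition of $\kappa$.

**Caps.** For $\lambda>0$, define the acute angle $\theta_\lambda$ by $\sin^p\theta_\lambda=e^{-\lambda}$, and let
$$\sigma_\lambda=\frac{\tan\theta_\lambda}{\sqrt p}=\big(p(e^{2\lambda/p}-1)\big)^{-1/2}\le(2\lambda)^{-1/2}.$$
Thus $\sigma=\sigma_L<1$. We have $p\cos^2\theta_\lambda=p(1-e^{-2\lambda/p})\le2\min(\lambda,p)$. The derivative of $-\ln\sigma_\lambda$ is $1/(p\cos^2\theta_\lambda)\le\frac1p+\frac1{2\lambda}$, and so
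$$1\le\frac{\sigma_\lambda}{\sigma_{\lambda'}}\le\exp\Big((\lambda'-\lambda)\big(\tfrac1p+\tfrac1{2\lambda}\big)\Big)\qquad\text{for }\lambda\le\lambda'. \tag{5}$$
The *$\lambda$-cap* of a unit vector $u$ consists of the directions making an angle at most $\theta_\lambda$ with $u$. Let $\gamma_\lambda$ be the probability that a uniformly random direction belongs to it.

**Lemma 2.1** *We have $\gamma_\lambda\le e^{-\lambda}$. If $\lambda\ge1$, then $\gamma_\lambda=\Omega\big(e^{-\lambda}/\sqrt{\min(\lambda,p)}\big)$.*

**Proof.** The sine of the angle has density proportional to $s^{p-1}(1-s^2)^{-1/2}$ on $[0,1]$. The second factor is increasing, and hence $\gamma_\lambda\le\sin^p\theta_\lambda$.

The integral of this function over $[0,1]$ is $O(p^{-1/2})$. Between $(1-\frac1p)\sin\theta_\lambda$ and $\sin\theta_\lambda$, we have $1-s^2\le\cos^2\theta_\lambda+\frac2p$, and the integral of $s^{p-1}$ is at least $e^{-\lambda}/(2p)$. So $\gamma_\lambda=\Omega(e^{-\lambda}(p\cos^2\theta_\lambda+2)^{-1/2})$. □

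A uniformly random direction in the $\lambda$-cap of $u$ is spanned by $u+h$, where $h\in u^\perp$ has a rotation-invariant distribution and $\|h\|\le\sqrt p\,\sigma_\lambda$. We call $h$ a *cap vector*. For any $y$ with $\|y\|\le1$, the product $\langle h,y\rangle$ is distributed as $\zeta$ times an independent factor in $[0,\sigma_\lambda]$.

**Standard estimates.** For $\eta\le1$, a volume argument shows that the unit sphere in $\mathbf R^d$ has an $\eta$-dense subset of size at most $2d(1+2/\eta)^p\le(12/\eta)^p$. The unit sphere in $\mathbf R^p$ has a $\frac12$-dense subset of size at most $5^p$.

Take $m$ independent samples from a distribution on $\mathbf R^p$. By the Vapnik–Chervonenkis and bounded difference inequalities (see [4]), with probability at least $1-e^{-2ms^2}$, the fraction of samples in every halfspace is within $O(\sqrt{d/m})+s$ of the probability of that halfspace.

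Let $G$ be a standard Gaussian vector in $\mathbf R^d$. Then $\Pr[\|G\|^2\le(1-\delta)d]\le e^{-\delta^2d/4}$ for $0<\delta<1$. Šidák's inequality [13] states that $\Pr[\max_i|\langle G,v_i\rangle|\le T]\ge\prod_i\Pr[|\langle G,v_i\rangle|\le T]$ for any vectors $v_1,\dots,v_N$.

## 3 Tilting the bisector

Varadarajan's proof tilts the bisector of the optimal centroids by a small angle. We allow a large angle, provided that the tilt is random and is small when observed along any one line.

An *$(\alpha,\beta)$-tilt* of a unit vector $u$ is a random vector $w\in u^\perp$ such that
$$s\Pr[\langle w,y\rangle\ge s]\le\alpha\qquad\text{and}\qquad\mathbf E\langle w,y\rangle^2\le\beta^2$$
for all unit vectors $y\in u^\perp$ and all $s>0$. The second condition implies the first with $\alpha=\beta$. We call $D$ *$(\alpha,\beta)$-rich* if every unit vector $u$ has an $(\alpha,\beta)$-tilt $w$ such that $u+w$ always spans a line of $D$.

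For example, the coordinate axes are $(1,1)$-rich. If $\mathbf e_i$ denotes the $i$th basis vector, it suffices to take
$$w=\mathbf e_i/u_i-u\quad\text{with probability }u_i^2. \tag{6}$$

**Lemma 3.1** *Let $c_1\ne c_2$ be points, and let $w$ be an $(\alpha,\beta)$-tilt of $u=(c_1-c_2)/\|c_1-c_2\|$. Take the hyperplane with normal $u+w$ through the midpoint of $c_1c_2$, and assign a point $x$ to the $c_i$ on its side, breaking ties arbitrarily. The expected squared distance from $x$ to the assigned point is at most $(1+2\alpha+4\beta^2)\min_i\|x-c_i\|^2$.*

*Consequently, every $(\alpha,\beta)$-rich set $D$ satisfies $\mathrm{rel}(D)\le2\alpha+4\beta^2$.*

**Proof.** After translating and scaling, we have $c_1=u$ and $c_2=-u$. These points lie strictly on opposite sides of the hyperplane. Write $x=\pm(tu-ry)$, where $t,r\ge0$ and $y\in u^\perp$ is a unit vector. The smaller of the two squared distances is $(1-t)^2+r^2$, and the larger one exceeds it by $4t$.

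Nothing is lost if $t=0$ or $r=0$. Otherwise, put $s=t/r$. A wrong assignment requires $\langle w,y\rangle\ge s$. Since $sr+(1-t)=1$, we have
$$4t=4s^2r^2+4sr(1-t)\le(4s^2+2s)\big((1-t)^2+r^2\big).$$
Multiplying by $\Pr[\langle w,y\rangle\ge s]\le\min(\alpha/s,\beta^2/s^2)$ gives the first claim. For the second, let $c_1,c_2$ be the optimal centroids, sum over $x\in X$, and use (1). □

For Theorem 1.2 we make further use of optimality: the bisector of an optimal partition has few points near it.

**Lemma 3.2** *Let $(S_1,S_2)$ be an optimal partition with centroids $u$ and $-u$, where $\|u\|=1$, and with gain $B$. For $0<\tau\le\frac18$, at most $4\tau B$ points satisfy $|\langle x,u\rangle|\le\tau$.*

**Proof.** Put $n_i=|S_i|$, and suppose that $j\ge1$ such points lie in $S_1$. The mean of $\langle x,u\rangle$ over $S_1$ is 1, so $j<n_1$. Move these points to $S_2$. The cost measured from the old centroids grows by at most $4\tau j$. By (1), updating the centroids then saves at least
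$$\frac{(1-\tau)^2j^2}{n_1-j}+\frac{j^2}{n_2+j}.$$
By optimality, this saving is at most $4\tau j$. The second term alone gives $j\le n_2$. Hence, by (2),
$$4\tau\ge\frac j2\Big(\frac1{n_1}+\frac1{n_2}\Big)=\frac{2j}B.$$
So $j\le2\tau B$, and the same bound holds for $S_2$. □

**Lemma 3.3** *Every $(\alpha,\beta)$-rich set $D$ satisfies $\mathrm{add}(D)\le\min(16\beta^{4/3},\,p\beta^2)$.*

**Proof.** Normalize an optimal partition as in Lemma 3.2. Then $\mathrm{cost}(X)=B+\mathrm{opt}(X)$.

For the first bound, put $\tau=\frac12\beta^{2/3}$. If $\tau>\frac18$, then $16\beta^{4/3}>1$ and there is nothing to prove. Otherwise we use the random cut and the notation of Lemma 3.1. By Lemma 3.2, the points with $t\le\tau$ lose at most $16\tau^2B$ in total. A point with $t>\tau$ has expected loss at most $4t\cdot\beta^2r^2/t^2\le4\beta^2r^2/\tau$, and the sum of $r^2$ over $X$ is at most $\mathrm{opt}(X)$. The total expected loss is therefore at most $\beta^{4/3}(4B+8\,\mathrm{opt}(X))$.

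For the second bound, note that $\mathbf E\|w\|^2\le p\beta^2$. So some line of $D$ makes an angle $\varphi$ with $u$ such that $\tan^2\varphi\le p\beta^2$. Project $X$ orthogonally to this line. By (2), our partition has gain $B\cos^2\varphi$ in the projection. Reassigning the projected points to nearest centroids, with all ties sent to one side, gives a $D$-cut with at least this gain in the projection. By (2) again, its gain in $\mathbf R^d$ is no smaller. Thus $\mathrm{opt}_D(X)-\mathrm{opt}(X)\le B\sin^2\varphi\le p\beta^2\mathrm{cost}(X)$. □

## 4 Rich sets of directions

We place roughly $d$ well-distributed directions in every cap. Random directions accomplish this for nearly all caps, and we repair the remaining ones individually. The repair step is needed to avoid a logarithmic loss in fixed dimensions.

**Proposition 4.1** *For every $\delta\in(0,\frac14]$ there is a constant $C_\delta\ge1$ with the following property. For all $d\ge2$ and $\lambda\ge1$, there is an $(\alpha,\beta)$-rich set of at most $C_\delta\,d\,e^\lambda\min(\lambda,p)$ directions in $\mathbf R^d$ with*
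$$\alpha=(\kappa_p+O(\delta))\,\sigma_\lambda,\qquad\beta=O(\sigma_\lambda).$$

**Proof.** Put $K=\min(\lambda,p)$ and $m=\lceil C'_\delta\,d\ln(2K)\rceil$, where $C'_\delta$ is sufficiently large. Let $U$ be a $(\delta^2\sigma_\lambda)$-dense subset of the unit sphere. Since $\sigma_\lambda\ge\sin\theta_\lambda/\sqrt{2K}$, we can choose it with
$$|U|\le e^\lambda(20K/\delta^2)^p. \tag{7}$$

For $u_0\in U$, call a sequence $h_1,\dots,h_m\in u_0^\perp$ *good* if, for all $y$ with $\|y\|\le1$ and all $z>0$,

(i) $\frac1m\sum_i\langle h_i,y\rangle^2\le16\sigma_\lambda^2$, and

(ii) $\frac1m|\{i:\langle h_i,y\rangle\ge z\sigma_\lambda\}|\le\Pr[\zeta\ge z]+\delta^2$.

Suppose that the $h_i$ are independent cap vectors. For a fixed unit vector $y$, the bound $\mathbf E\,e^{\zeta^2/4}\le\sqrt2$ shows that the average in (i) exceeds $4\sigma_\lambda^2$ with probability at most $(\sqrt2/e)^m\le e^{-m/2}$. The maximum of a seminorm on the unit sphere is at most twice its maximum on a $\frac12$-dense subset. Hence (i) fails with probability at most $5^pe^{-m/2}$. By the estimate for halfspaces in Section 2, (ii) fails with probability at most $e^{-\delta^4m/2}$.

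Now draw $\lceil2m/\gamma_\lambda\rceil$ independent uniformly random directions. Say that $u_0$ is *served* if at least $m$ of them fall in its $\lambda$-cap and the first $m$ of these give a good sequence. By Chernoff's inequality and the preceding estimates, $u_0$ is unserved with probability at most
$$e^{-m/4}+5^pe^{-m/2}+e^{-\delta^4m/2}\le\big(\delta^2/(20K)\big)^p.$$
By (7), some outcome leaves at most $e^\lambda$ points of $U$ unserved. For each of these, choose a good sequence and add the $m$ lines spanned by the $u_0+h_i$. By Lemma 2.1, the resulting set $D$ has $O(me^\lambda\sqrt K)$ elements, which is within the claimed bound.

It remains to construct a tilt for a given unit vector $u$. Choose $u_0\in U$ with $\|u-u_0\|\le\delta^2\sigma_\lambda$, and let $h$ be a uniformly random member of its good sequence. By (i) and $\sigma_\lambda^2\le\frac12$, we have
$$\mathbf E\langle h,u\rangle^2=\mathbf E\langle h,u-u_0\rangle^2\le4\delta^4.$$
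So the event $|\langle h,u\rangle|\le\delta$ has probability at least $1-4\delta^2\ge1-\delta$. We condition on this event. Then $\langle u_0+h,u\rangle\ge1-2\delta$, and we set
$$w=\frac{u_0+h}{\langle u_0+h,u\rangle}-u.$$
For a unit vector $y\in u^\perp$, we have
$$\langle w,y\rangle=\frac{\langle u_0,y\rangle+\langle h,y\rangle}{\langle u_0+h,u\rangle},\qquad|\langle u_0,y\rangle|\le\delta^2\sigma_\lambda.$$
Thus (i) gives $\mathbf E\langle w,y\rangle^2=O(\sigma_\lambda^2)$.

Finally, consider $z\Pr[\langle w,y\rangle\ge z\sigma_\lambda]$. For $z\le\delta$ it is at most $\delta$, and for $z\ge1/\delta$ it is $O(\delta)$ by Chebyshev's inequality. For the other values of $z$, the event implies $\langle h,y\rangle\ge(1-3\delta)z\sigma_\lambda$. By (ii), the expression is then at most
$$\frac1{1-\delta}\Big(\frac{\kappa_p}{1-3\delta}+z\delta^2\Big)=\kappa_p+O(\delta).\qquad\square$$

**The upper bounds in Theorems 1.1 and 1.2.** Fix $\delta$, and put $M=\min(L,p)$ and $\lambda=L-\ln(2C_\delta M)$. If $L$ exceeds a constant depending on $\delta$, then $\lambda\ge\max(1,L/2)$. In that case Proposition 4.1 uses at most $\frac12de^L=N$ directions, and (5) gives
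$$\sigma_\lambda\le\sigma\exp\big(2\ln(2C_\delta M)/M\big).$$
Taking $\delta=\frac14$, we obtain an $(O(\sigma),O(\sigma))$-rich set whenever $L$ exceeds an absolute constant. For smaller $L$ we have $\sigma\ge e^{-L}=\Omega(1)$, and the coordinate axes form such a set. Lemmas 3.1 and 3.3 now give both $O(\cdot)$ bounds.

If $d$ and $N/d$ tend to infinity, then $M\to\infty$ and $\sigma\to0$. Lemma 3.1 and (4) give $\mathrm{rel}(N,d)\le(2\kappa+O(\delta)+o(1))\sigma$, and $\delta$ can be taken arbitrarily small.

## 5 Point sets that defeat the sweep

A unit vector $u$ is an *$\eta$-hole* of $D$ if every line of $D$ makes an angle at least $\arctan(\sqrt p\,\eta)$ with $u$. We first turn a hole into a bad point set, and then we find a hole.

**Proposition 5.1** *If $D$ has an $\eta$-hole $u$, where $0<\eta\le1$, then*
$$\mathrm{rel}(D)\ge z\,q_p(z)\,\eta\quad\text{for all }z\in(0,1],\qquad\mathrm{add}(D)=\Omega\big(\min(\eta^{4/3},p\eta^2)\big).$$
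*The point sets approaching these bounds depend on $D$ only through $u$ and $\eta$.*

**Proof.** Fix a small $\delta>0$. Choose a finite multiset $Y$ on the unit sphere of $u^\perp$ that approximates the uniform measure of every halfspace within $\delta$. Replace $Y$ by the union of its images under all permutations and sign changes of an orthonormal basis of $u^\perp$. This preserves the approximation. Moreover, $Y$ now has centroid 0, and the mean of $\langle y,y'\rangle^2$ over $y\in Y$ is $1/p$ for each unit vector $y'\in u^\perp$.

Let $\rho,\mu>0$ be parameters, and put $t=z\rho\eta$. We construct a weighted set $X$. It contains two *heavy* points $u$ and $-u$ of weight 1. For each $y\in Y$, it also contains a *pair* of light points $\rho y+tu$ and $\rho y-tu$, each of weight $\mu/|Y|$. Using the centers $\pm u$, we see that
$$\mathrm{opt}(X)\le A:=2\mu\big((1-t)^2+\rho^2\big).$$

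Consider a hyperplane $\langle v,x\rangle=b$, where $v=u\cos\varphi+y'\sin\varphi$, the vector $y'\in u^\perp$ has unit length, and $\arctan(\sqrt p\,\eta)\le\varphi\le\pi/2$. Let $\Pi$ be a partition by this hyperplane. We allow any weight lying on the hyperplane to be divided arbitrarily.

Both points of the pair of $y$ lie strictly on the same side if $|\rho\sin\varphi\,\langle y,y'\rangle-b|>t\cos\varphi$. Since $t\cos\varphi\le z\rho\sin\varphi/\sqrt p$, the fraction of such *unsplit* pairs is at least
$$f=q_p(z)-2\delta.$$

We claim that
$$\mathrm{cost}(\Pi)\ge\min\Big\{1,\ A+4t\mu f-8\mu^2\big((1+t)^2+\rho^2/p\big)\Big\}. \tag{8}$$
Suppose that $\mathrm{cost}(\Pi)<1$. Then each heavy point has a centroid at distance less than 1, and these two centroids are different. Move all the weight of each heavy point to the cluster of its nearby centroid. This does not increase the cost. Call the resulting clusters $S_+\ni u$ and $S_-\ni-u$.

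Measure $S_+$ from $u$ and $S_-$ from $-u$. One point of each unsplit pair is measured from the farther center, so the total is at least $A+4t\mu f$. It remains to subtract the last term of (1) for each cluster. The weighted sum of $x-u$ over $S_+$ has a component of length at most $2\mu(1+t)$ along $u$. Its component along any unit vector of $u^\perp$ is at most $2\mu\rho/\sqrt p$, by the Cauchy–Schwarz inequality. The same holds for $S_-$, and both clusters have weight at least 1. This proves (8).

For the relative error, take $\rho=1$ and let $\mu\to0$. Then $t=z\eta\le1$ and $A\le4\mu$, so (8) gives a relative error of at least $z\eta f-O(\mu)$. Now let $\delta\to0$.

For the additive error, take $z=\frac12$ and $\delta=\frac1{64}$, so that $f\ge\frac1{16}$ by (3). Put
$$\xi=\tfrac1{100}\min(\eta^{1/3},p\eta),\qquad\mu=\xi^2,\qquad\rho=\frac1{4\xi},\qquad t=\frac\eta{8\xi}.$$
Then $A\le\frac14$ and $\mathrm{cost}(X)=2+2\mu(t^2+\rho^2)\le3$. The second entry in (8) exceeds $A$ by at least
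$$\frac{\eta\xi}{32}-16\xi^4-\frac{\eta^2\xi^2}4-\frac{\xi^2}{2p}\ge\frac{\eta\xi}{64},$$
which gives the required bound.

Finally, we remove the weights. Approximate $\mu$ by a rational number, replace weights by proportional multiplicities, and perturb the copies into distinct points. The set of normals considered above is compact. Hence, for a sufficiently small perturbation, every cut with such a normal corresponds to one of the partitions $\Pi$ already treated. The costs of all partitions change arbitrarily little. □

**Lemma 5.2** *Let $N\ge d\ge2$. Every set of at most $N$ directions has an $\eta$-hole with $\eta=\Omega(\sigma)$. If $d\to\infty$ and $N/d\to\infty$, we can take $\eta=(1-o(1))\sigma$.*

**Proof.** Put $\lambda=\ln(2N)=L+\ln d$. By Lemma 2.1, the $\lambda$-caps around the lines of $D$ cover at most half of all directions. So there is a $\sigma_\lambda$-hole, and by (5),
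$$\sigma_\lambda\ge\sigma\exp\Big(-\big(\tfrac1p+\tfrac1{2L}\big)\ln d\Big).$$
This proves both claims for $L\ge\sqrt d$, and the first claim for bounded $d$.

Now let $d$ be large and $L<\sqrt d$. Fix $\delta\in(0,\frac12]$ and put $T^2=2L+2\ln(8/\delta^2)$. Then $\Pr[|g|>T]\le e^{-T^2/2}=\delta^2d/(16N)$. By Šidák's inequality, the projections of $G$ to all lines of $D$ have length at most $T$ with probability at least
$$\big(1-\delta^2d/(16N)\big)^N\ge e^{-\delta^2d/8}.$$
This exceeds $\Pr[\|G\|^2\le(1-\delta)d]$. So some outcome has all projections of length at most $T$ and also $\|G\|^2>(1-\delta)d$.

For $u=G/\|G\|$, the angle with each line of $D$ has squared cosine at most $T^2/((1-\delta)d)$. Hence $u$ is an $\eta$-hole with
$$\eta^2=\frac{1-\delta}{T^2}-\frac1p.$$
For $\delta=\frac12$ this is $\Omega(1/L)$. For fixed $\delta$ and $L,d\to\infty$, it is $(1-\delta-o(1))/(2L)$. Since $\sigma^2\le1/(2L)$, both claims follow. □

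We may decrease $\eta$ so that $\eta\le1$. Apply Proposition 5.1, first with $z=\frac12$ and (3), and then with $z=z_0$ and (4). This gives all the lower bounds, and Theorems 1.1 and 1.2 are proved. □

## 6 Other ways of sweeping

**One random direction.** Here we prove Theorem 1.3. Let $u$ be a unit vector parallel to the difference of the optimal centroids. Condition on the random direction lying in the $\lambda$-cap of $u$, where $\lambda\ge1$.

A cap vector is a $(\kappa_p\sigma_\lambda,\sigma_\lambda)$-tilt. By Lemma 3.1, the conditional expectation of the relative error is at most $2\kappa_p(2\lambda)^{-1/2}+2/\lambda$. If this is at most $(1-\delta)\varepsilon$, then Markov's inequality gives an unconditional success probability of at least $\delta\gamma_\lambda=\Omega(\delta e^{-\lambda}/\sqrt\lambda)$.

For $\delta=\frac12$ we can always take $\lambda=O(\varepsilon^{-2})$. In the asymptotic setting of the theorem, (4) allows $\lambda=(2\kappa^2+O(\delta)+o(1))\varepsilon^{-2}$ for each small fixed $\delta$.

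Conversely, let any distribution of directions be given, and put $\lambda=(2\kappa^2-\delta)\varepsilon^{-2}$. Averaging over $u$, we find a $\lambda$-cap of probability at most $e^{-\lambda}$. The center of this cap is a $\sigma_\lambda$-hole of the set of all directions outside it. Since $\lambda=o(d)$, we have $\sigma_\lambda=(1-o(1))(2\lambda)^{-1/2}$. Proposition 5.1 gives a single set $X$ on which every direction outside the cap has relative error at least $(2\kappa-o(1))\sigma_\lambda>\varepsilon$. □

**Very few directions.** The next result extends the example of [3] from the axes to arbitrary directions. The axes have relative error at most 2 by [5], so it shows that $\mathrm{rel}(d,d)\to2$.

**Proposition 6.1** *If $d\to\infty$, $N\ge d$, and $\ln N=o(d)$, then $\mathrm{rel}(N,d)\ge(2-o(1))\,d/N$.*

**Proof.** Represent the lines of $D$ by unit vectors $v$, and fix a small $\delta>0$. A uniformly random unit vector $u$ satisfies $\sum_v\langle u,v\rangle^2\le(1+\delta)N/d$ with probability at least $\delta/(1+\delta)$. By Lemma 2.1, it satisfies $0<\langle u,v\rangle^2\le\delta$ for all $v$ with probability at least $1-N(1-\delta)^{p/2}=1-o(1)$. Fix $u$ with both properties.

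Let $X$ consist of $W$ copies of each of $\pm u$, together with the points $\pm x_v$, where $x_v=u-(1+\delta)\langle u,v\rangle v$. Assigning each point to the nearer of $\pm u$ has total cost $A\le2(1+\delta)^3N/d$.

Let $W\to\infty$. In any cut of bounded cost, the centroids tend to $\pm u$, and each cluster contains copies of its own limit point. Along $v$, the points $-u,x_v,-x_v,u$ appear strictly in this order or in its reverse. So a cut orthogonal to $v$ puts one of $\pm x_v$ with the farther centroid. It therefore costs at least $A+4\langle x_v,u\rangle-o(1)\ge A+4(1-2\delta)-o(1)$.

It remains to separate the copies as in Proposition 5.1 and to let $\delta\to0$. □

**Sparse normals.** A cut that examines only a few coordinates is a natural relaxation of an axis-parallel cut.

**Proposition 6.2** *Let $1\le m\le d/2$, and let $D_m$ consist of all lines spanned by vectors with at most $m$ nonzero coordinates. Then $\mathrm{rel}(D_m)=\Theta(m^{-1/2})$ and $\mathrm{add}(D_m)=\Theta(m^{-2/3})$.*

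**Proof.** The tilt (6) has mean zero. Averaging $m$ independent copies shows that $D_m$ is $(m^{-1/2},m^{-1/2})$-rich, and Lemmas 3.1 and 3.3 give the upper bounds.

The angle between $u=d^{-1/2}(1,\dots,1)$ and any line of $D_m$ has squared cosine at most $m/d$. So $u$ is a $(2m)^{-1/2}$-hole, and Proposition 5.1 gives the lower bounds. □

**More clusters.** Section 6 of [10] assembles a $k$-clustering from one test for each pair of clusters. We can do this with halfspace tests. Put the labels $1,\dots,k$ at the leaves of a balanced binary tree, and choose a halfspace for each pair of labels. To classify a point, play a knockout tournament along the tree, deciding each match by the halfspace of the two labels involved.

**Proposition 6.3** *For all $N\ge d\ge2$ there is a set $D$ of at most $N$ directions with the following property. For every $k\ge2$ and every finite $X\subset\mathbf R^d$ with $|X|\ge k$, some tournament with normals in $D$ partitions $X$ into at most $k$ clusters whose cost is at most $(1+O(\sigma))^{\lceil\log_2k\rceil}$ times the optimal cost for $k$ clusters.*

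**Proof.** Take the $(O(\sigma),O(\sigma))$-rich set from Section 4, and let $c_1,\dots,c_k$ be the optimal centroids. For each pair, choose a random hyperplane as in Lemma 3.1, independently of the other pairs.

Fix $x\in X$ and follow the path from its nearest centroid to the root. The hyperplane used at a node is independent of the matches below that node. By Lemma 3.1, each match therefore multiplies the expected squared distance from $x$ to the current winner by at most $1+O(\sigma)$. Summing over $x$ and using (1) completes the proof. □
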